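# A Short Proof of No-Regret Learning under Adversarial Losses and Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Liu, Rouyer, Chang, Wei and Luo (2023) proved that a learner facing $T$ episodic Markov Decision Processes with arbitrary losses and bandit feedback can guarantee regret $\widetilde O(\sqrt T+C^{\mathsf P})$, without being told the total corruption $C^{\mathsf P}$ of the transitions. We give a short, self-contained proof of this theorem through a simpler algorithm. The main new ingredient is a loss estimator that divides by the mirror descent iterate itself and places a *lower* bound on the occupancy measure in its numerator. This removes upper occupancy bounds, together with the perturbation analysis that they require. Unknown corruption is handled by running one fixed algorithm at several sampling rates, and a single mirror descent lemma serves both parts of the proof. We retain the original leading term and reduce the coefficient of $C^{\mathsf P}$ by the square of the number of states.

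## 1 Introduction

Consider learning a sequence of $T$ Markov Decision Processes (MDPs) with state space $S$, action space $A$ and episode length $L$. If only the losses are adversarial, the UOB-REPS algorithm of Jin et al. (2020) has regret $\widetilde O(L|S|\sqrt{|A|T})$ under bandit feedback. If the transitions are also arbitrary, sublinear regret comes with an exponential dependence on $L$ (Tian et al., 2021).

Jin et al. (2023) connected these regimes using the total distance $C^{\mathsf P}$ from the transitions to a single fixed transition. Write $\Lambda=2\log(|S||A|T)$. For known $C^{\mathsf P}$, they obtain regret

$$O\Big(L|S|\sqrt{|A|T\Lambda}+L|S|^4|A|\Lambda^2+C^{\mathsf P}L|S|^4|A|\Lambda\Big),\tag{1}$$

and a black-box reduction then gives $\widetilde O(\sqrt T+C^{\mathsf P})$ for unknown $C^{\mathsf P}$.

Their argument has many components. It maintains two-sided confidence sets over epochs, divides each loss by the largest plausible probability of observing it, and controls the resulting bias by a second-order expansion of occupancy measures. Binned bonuses compensate for corruption. The reduction first makes the algorithm stable, and then adds a master algorithm with its own analysis. We ask: *how much of this is needed for the theorem?*

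We show that most of it can be removed by changing the algorithm.

1. In Section 3, we obtain regret $O\big(L|S|\sqrt{|A|T\Lambda}+(1+C^{\mathsf P})L|S|^2|A|\Lambda\big)$ for known $C^{\mathsf P}$, which implies (1) including its logarithmic factors. The algorithm keeps only a lower estimate of the transition. The bias in the learner's estimated loss is exactly the probability mass that this estimate loses, and counting visits bounds that mass.

2. In Section 4, we obtain regret $\widetilde O\big(L|S|\sqrt{|A|T}+(L+C^{\mathsf P})L|S|^2|A|\big)$ for unknown $C^{\mathsf P}$, and recover the black-box guarantee of Jin et al. (2023). Our reduction needs no notion of stability. All copies of the base algorithm have the same parameters, and the master is the mirror descent procedure already used in Section 3.

Beyond elementary inequalities and convexity, the only result we quote is Ville's inequality. We do not treat the separate gap-dependent refinement in Section 5 of Jin et al. (2023).

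**Related Work.** The closest work is Jin et al. (2023), and we know of no later simplification of its proof. Its two-layer reduction was adopted by Liu et al. (2023). Other models of adversarial transitions are studied by Schlisselberg et al. (2026) and Wang et al. (2026). For a fixed transition, Li and Tsuchiya (2026) and Zhang (2026) reach the sharper leading term $\widetilde O(L\sqrt{|S||A|T})$ with more elaborate methods; we do not pursue that rate.

Several of our ingredients are borrowed. Lower confidence transitions are the "optimistic transitions" that Jin et al. (2023) use for their gap-dependent result, and they also appear in Zhang (2026). Lower occupancy bounds occur in the bonuses of Luo et al. (2021). All three works use them alongside upper occupancy bounds. Widening confidence intervals by the corruption follows Lykouris et al. (2021). For a known transition and exact occupancy measures, our estimator reduces to the reward-based estimator of Auer et al. (2002).

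Negative regret terms for the log-barrier come from Agarwal et al. (2017), and were used to cancel estimation errors by Lee et al. (2020) and Cohen et al. (2021). Producing them through increments of a running maximum follows Foster et al. (2020) and the master algorithm of Jin et al. (2023). Liu et al. (2024) use a matrix version of this bonus against corruption in linear bandits. Subsampling to dilute corruption is due to Lykouris et al. (2018) and is used by Wei et al. (2022). Our reduction also uses the restarts of Agarwal et al. (2017) and the equalized feedback probabilities of Jin et al. (2023).

Our contribution is the estimator (6), its pairing with the flow inequalities (5), and the resulting proof.

## 2 Preliminaries

We use the model of Jin et al. (2023). The finite state space is divided into layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, and every transition leads from one layer to the next. Transitions $P_1,\dots,P_T$ and losses $\ell_1,\dots,\ell_T$ with values in $[0,1]$ are fixed in advance and hidden from the learner. In episode $t$, the learner follows a stochastic policy $\pi_t$ from $s_0$ under $P_t$. It sees its trajectory and the losses along that trajectory. Writing $\ell_t(\pi)$ for the expected total loss of $\pi$ in the $t$-th MDP, the regret is

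$$\mathrm{Reg}_T=\max_\pi\ \mathbb E\sum_{t=1}^T\big(\ell_t(\pi_t)-\ell_t(\pi)\big).$$

We assume $T\ge3$. Products, quotients, minima and inequalities of vectors are coordinatewise. State-action vectors are indexed by pairs $(s,a)$ with $s\ne s_L$, and we write $x(s)=\sum_a x(s,a)$. The indicators that episode $t$ visits a given pair or triple are $\mathbb I_t(s,a)$ and $\mathbb I_t(s,a,s')$. We write $\mathbb E_t$ for expectation given the first $t-1$ episodes.

**Corruption.** The quantity $C^{\mathsf P}$ is the minimum, over all transitions $P$, of $\sum_t C^{\mathsf P}_t$, where

$$C_t^{\mathsf P}=\sum_{k=0}^{L-1}\max_{(s,a)\in S_k\times A}\|P_t(\cdot|s,a)-P(\cdot|s,a)\|_1\le 2L .$$

From now on, $P$ denotes a minimizer.

**Definition 2.1.** An algorithm for $T$ episodes is *$(\theta,R)$-robust* if, whenever $C^{\mathsf P}\le\theta$,

$$\mathbb E\sum_{t\le\tau}\big(\ell_t(\pi_t)-\ell_t(\pi)\big)\le R$$

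for every policy $\pi$ and every stopping time $\tau\le T$. Here a stopping time is one for which the first $t-1$ episodes determine whether $t\le\tau$.

**Occupancy Measures.** A *subtransition* $Q$ is like a transition, except that its rows may sum to less than one. Its occupancy measure $q=q^{Q,\pi}$ is defined by

$$q(s_0)=1,\qquad q(s,a)=q(s)\pi(a|s),\qquad q(s')=\sum_{s,a}q(s,a)Q(s'|s,a).$$

It is nondecreasing in $Q$, and $\ell_t(\pi)=\langle q^{P_t,\pi},\ell_t\rangle$. For every policy $\pi$ and layer $k<L$,

$$\sum_{(s,a)\in S_k\times A}\big|q^{P,\pi}(s,a)-q^{P_t,\pi}(s,a)\big|\le C_t^{\mathsf P}.\tag{2}$$

Indeed, the left side is zero for $k=0$. By the triangle inequality, passing from layer $k$ to layer $k+1$ increases it by at most the $k$-th summand of $C^{\mathsf P}_t$.

**A Lower Estimate of the Transition.** Fix a tolerance $\theta\ge1$. For $(s,a,s')\in S_k\times A\times S_{k+1}$, let $m$ and $m'$ count the visits to $(s,a)$ and to $(s,a,s')$ before episode $t$. Set $\underline P_t(s'|s,a)=0$ if $m=0$, and otherwise set

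$$\underline P_t(s'|s,a)=\frac1m\max\Big\{0,\ (1-\lambda)m'-\frac{\Lambda}{\lambda}-\theta\Big\},\qquad \lambda=\sqrt{\frac{|S_{k+1}|\Lambda}{m}}.\tag{3}$$

This is at most $m'/m$, so $\underline P_t$ is a subtransition. Denote its missing mass by $\kappa_t(s,a)=1-\sum_{s'}\underline P_t(s'|s,a)\in[0,1]$.

**Lemma 2.2.** *If $C^{\mathsf P}\le\theta$, then with probability at least $1-1/T$ we have $\underline P_t\le P$ for all $t\le T$. Moreover, it always holds that*

$$\sum_{t=1}^T\langle\mathbb I_t,\kappa_t\rangle\le4|S|\sqrt{|A|T\Lambda}+2\theta|S|^2|A|\Lambda .$$

**Mirror Descent with a Negative Term.** Both of our algorithms use the following procedure, called $\mathsf{MD}(d,\epsilon,G,\gamma)$. Its parameters are a dimension $d$ and numbers $\epsilon\in(0,1/3]$, $G>0$ and $\gamma\ge1$. Define

$$D(u,x)=\sum_{j=1}^d\Big(\frac{u_j}{x_j}-1-\log\frac{u_j}{x_j}\Big),\qquad \Gamma=d\log\frac1\epsilon,\qquad \eta=\min\Big\{\sqrt{\frac\Gamma G},\frac1{4\gamma}\Big\}.$$

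Start with $y_1=\mu_0=\mathbf 1$. In round $t$, the procedure receives a nonempty closed convex set $K_t\subseteq[\epsilon,\infty)^d$ and computes

$$x_t=\arg\min_{x\in K_t}D(x,y_t),\qquad \mu_t=\min\{\mu_{t-1},x_t\},\qquad b_t=\mathbf 1-\frac{\mu_t}{\mu_{t-1}}.$$

It then receives $g_t\in[-1,1]^d$ and sets

$$y_{t+1}=\frac{x_t}{\mathbf 1+\eta(g_t-\gamma b_t)}.$$

This is log-barrier mirror descent on the losses $g_t/x_t$, with a bonus whenever a coordinate reaches a new minimum.

**Lemma 2.3.** *If $\sum_{t\le n}\|g_t\|_2^2\le G$, then every $u\in[\epsilon,2]^d$ that belongs to $K_1,\dots,K_n$ satisfies*

$$\sum_{t\le n}\Big\langle x_t-u,\frac{g_t}{x_t}\Big\rangle\le3\sqrt{\Gamma G}+8\gamma\Gamma-\gamma\Big\langle u,\frac1{\mu_n}\Big\rangle.\tag{4}$$

Lemma 2.3 is deterministic, and the sets $K_t$ need not be nested. Both lemmas are proved in Appendix C.

## 3 Regret $\widetilde O(\sqrt T+C^{\mathsf P})$ When $C^{\mathsf P}$ Is Known

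Let $q_t=q^{P_t,\pi_t}=\mathbb E_t[\mathbb I_t]$ be the true occupancy measure in episode $t$. We describe two obstacles and how each is removed.

**First Obstacle.** The unbiased estimator $\mathbb I_t\ell_t/q_t$ cannot be computed. UOB-REPS replaces each coordinate of $q_t$ by its maximum over a confidence set. Different coordinates can have different maximizing transitions, so the resulting vector need not be an occupancy measure. Bounding its total excess is the reason for the second-order expansion.

**Remedy: A Lower Bound in the Numerator.** Lower bounds are easier, because the single subtransition $\underline P_t$ supplies them for all coordinates at once. We run $\mathsf{MD}$ over the sets

$$K_t=\Big\{x\ge\epsilon\mathbf 1:\ x(s_0)\ge1,\quad x(s')\ge\sum_{s,a}x(s,a)\underline P_t(s'|s,a)\ \text{ for all }s'\notin\{s_0,s_L\}\Big\}.\tag{5}$$

There is no normalization constraint, so choosing large enough coordinates layer by layer shows that $K_t$ is nonempty. Given the iterate $x_t\in K_t$, define

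$$\pi_t(a|s)=\frac{x_t(s,a)}{x_t(s)},\qquad p_t=q^{\underline P_t,\pi_t},\qquad g_t=p_t-\mathbb I_t(\mathbf 1-\ell_t),\qquad \widehat\ell_t=\frac{g_t}{x_t}.\tag{6}$$

Only observed losses are used. Since $g_t$ is the difference of two vectors with entries in $[0,1]$ and sums at most $L$, its entries lie in $[-1,1]$ and $\|g_t\|_2^2\le2L$. Induction over the layers in (5) gives $p_t\le x_t$.

On the learner's side, the denominator cancels. As $\|q_t\|_1=L$, we have the identity

$$\mathbb E_t\langle x_t,\widehat\ell_t\rangle=\|p_t\|_1-\langle q_t,\mathbf 1-\ell_t\rangle=\ell_t(\pi_t)-\big(L-\|p_t\|_1\big).\tag{7}$$

The bias is therefore just the mass lost by $p_t$. We never need to show that $x_t$ is close to $q_t$.

On the comparator's side, suppose that $\underline P_t\le P$. Then $p_t\le q^{P,\pi_t}\le q_t+C^{\mathsf P}_t\mathbf 1$ by (2). Together with $p_t\le x_t$, this gives

$$\mathbb E_t\widehat\ell_t=\frac{p_t\ell_t+(p_t-q_t)(\mathbf 1-\ell_t)}{x_t}\le\ell_t+\frac{C^{\mathsf P}_t}{x_t}.\tag{8}$$

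**Second Obstacle.** For a comparator $u$, inequality (8) leaves a total bias of $\sum_{t\le n}C^{\mathsf P}_t\langle u,1/x_t\rangle$. This can be large, and the individual values $C^{\mathsf P}_t$ are unknown. Jin et al. (2023) meet a term of the same form and introduce their amortized bonuses to cancel it.

**Remedy: The Negative Term.** Since $x_t\ge\mu_n$ for $t\le n$, this bias is at most $\theta\langle u,1/\mu_n\rangle$ whenever $C^{\mathsf P}\le\theta$. Taking $\gamma=\theta$ in (4) cancels it.

> **Algorithm 1** (tolerance $\theta\ge1$)
>
> Initialize $\mathsf{MD}$ with $d=(|S|-1)|A|$, $\epsilon=1/(|S||A|T)$, $G=2LT$ and $\gamma=\theta$.
>
> For $t=1,\dots,T$:
> 1. Compute $\underline P_t$ by (3), give the set (5) to $\mathsf{MD}$, and receive $x_t$.
> 2. Play the policy $\pi_t$ in (6), and give the vector $g_t$ in (6) to $\mathsf{MD}$.

Each episode requires one convex minimization with $O(|S||A|)$ variables and linear constraints. Appendix A sums (7) and (8) to obtain the following result.

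**Theorem 3.1.** *For every $\theta\ge1$, Algorithm 1 is $(\theta,R)$-robust with*

$$R=7L|S|\sqrt{|A|T\Lambda}+10\,\theta L|S|^2|A|\Lambda .$$

*In particular, choosing $\theta=\max\{1,C^{\mathsf P}\}$ gives*

$$\mathrm{Reg}_T=O\Big(L|S|\sqrt{|A|T\Lambda}+(1+C^{\mathsf P})L|S|^2|A|\Lambda\Big).$$

## 4 Regret $\widetilde O(\sqrt T+C^{\mathsf P})$ When $C^{\mathsf P}$ Is Unknown

Fix one $(\theta,R)$-robust algorithm $\mathsf{ALG}$. If it is shown only a random $1/r$ fraction of the episodes, it tolerates total corruption of order $r\theta$, at the price of regret of order $rR$. We therefore run copies of $\mathsf{ALG}$ with $r=2,4,8,\dots$ and let $\mathsf{MD}$ choose among them. When a copy is chosen too rarely to sustain its sampling rate, we lower the rate and restart that copy.

> **Algorithm 2** (input: a $(\theta,R)$-robust algorithm $\mathsf{ALG}$)
>
> Let $M=\lceil\log_2(2T)\rceil$. Initialize $\mathsf{MD}$ with $d=M$, $\epsilon=1/(MT)$, $G=T$ and $\gamma=16R/L$. Its set in every round is $K=\{w\ge\epsilon\mathbf 1:\sum_iw(i)=1\}$.
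>
> For $t=1,\dots,T$:
> 1. Obtain the iterate $w_t$ and running minimum $\mu_t$ from $\mathsf{MD}$.
> 2. For $i=1,\dots,M$, let $r_{t,i}$ be the least power of two that is at least $\max\{2^i,1/\mu_t(i)\}$. If $t=1$ or $r_{t,i}>r_{t-1,i}$, start copy $i$ of $\mathsf{ALG}$ afresh. Let $\pi_{t,i}$ be the policy it proposes.
> 3. Draw $i_t\sim w_t$, play $\pi_t=\pi_{t,i_t}$, and let $c_t\in[0,L]$ be the total observed loss.
> 4. With probability $1/(r_{t,i_t}w_t(i_t))$, show the episode to copy $i_t$.
> 5. Give $g_t=(c_t/L)e_{i_t}$ to $\mathsf{MD}$, where $e_i$ is the $i$-th unit vector.

A copy that is not shown the episode does not advance. If $\mathsf{ALG}$ uses internal randomness, such a copy also discards its proposal and the random bits drawn for it.

**The Cost of Subsampling.** Step 4 is well defined because $r_{t,i}\ge1/w_t(i)$. It ensures that copy $i$ sees episode $t$ with probability exactly $1/r_{t,i}$. The successive values of $r_{t,i}$ grow geometrically, so the last one determines the total cost.

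**Lemma 4.1.** *Suppose that $\theta\ge4L\log T$, $R\ge L$ and $2^i\ge4C^{\mathsf P}/\theta$. For every policy $\pi$,*

$$\mathbb E\sum_{t=1}^T\big(\ell_t(\pi_{t,i})-\ell_t(\pi)\big)\le4R\,2^i+8R\,\mathbb E\frac1{\mu_T(i)} .$$

**Paying for Subsampling.** The last term has the same form as the negative term in (4), and our choice of $\gamma$ cancels it. Appendix B proves the lemma and the following consequence.

**Theorem 4.2.** *If $\mathsf{ALG}$ is $(\theta,R)$-robust with $\theta\ge4L\log T$ and $R\ge L$, then for every value of $C^{\mathsf P}$, Algorithm 2 satisfies*

$$\mathrm{Reg}_T\le O\big(L\sqrt T\log T+R\log^2T\big)+\frac{32R}{\theta}\,C^{\mathsf P}.$$

Now suppose that a $(\theta,\alpha+\beta\theta)$-robust algorithm is available for every $\theta\ge1$, where $\alpha\ge L\sqrt T$ and $\beta>0$. Take $\theta=\alpha/\beta+4L\log T$, which does not depend on $C^{\mathsf P}$. Then $R=2\alpha+4\beta L\log T$ and $R/\theta\le2\beta$, so

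$$\mathrm{Reg}_T=O\big((\alpha+\beta L\log T)\log^2T+\beta C^{\mathsf P}\big).\tag{9}$$

An algorithm that is corruption-robust in the sense of Jin et al. (2023), with their constants $(\beta_1,\beta_2,\beta_3)$, meets this hypothesis with $\alpha=\sqrt{\beta_1T}+\beta_2$ and $\beta=\beta_3$. Thus (9) recovers the combined guarantee of their two reductions. Taking $\alpha$ and $\beta$ from Theorem 3.1 gives the main theorem.

**Theorem 4.3.** *Without knowledge of $C^{\mathsf P}$, Algorithm 2 applied to Algorithm 1, with $\theta$ chosen as above, guarantees*

$$\mathrm{Reg}_T=O\Big(L|S|\sqrt{|A|T\Lambda}\,\log^2T+L^2|S|^2|A|\Lambda\log^3T+C^{\mathsf P}L|S|^2|A|\Lambda\Big).$$

## 5 Conclusions

The $\widetilde O(\sqrt T+C^{\mathsf P})$ theorem follows from a one-sided transition estimate, the identity (7), subsampling, and one mirror descent inequality used twice. It would be interesting to know whether the estimator (6) also simplifies gap-dependent bounds, and whether it can be combined with the recent techniques that give the optimal dependence on $|S|$ for a fixed transition.

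## References

- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.
- A. Cohen, H. Kaplan, T. Koren and Y. Mansour. Online Markov decision processes with aggregate bandit feedback. COLT, 2021.
- D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- C. Jin, T. Jin, H. Luo, S. Sra and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. ICML, 2020.
- T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei and H. Luo. No-regret online reinforcement learning with adversarial losses and transitions. NeurIPS, 2023. arXiv:2305.17380.
- C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
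- M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- H. Liu, C.-Y. Wei and J. Zimmert. Bypassing the simulator: near-optimal adversarial linear contextual bandits. arXiv:2309.00814, 2023.
- H. Liu, A. Tajdini, A. Wagenmaker and C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. NeurIPS, 2024.
- H. Luo, C.-Y. Wei and C.-W. Lee. Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. NeurIPS, 2021.
- T. Lykouris, V. Mirrokni and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
- T. Lykouris, M. Simchowitz, A. Slivkins and W. Sun. Corruption-robust exploration in episodic reinforcement learning. COLT, 2021.
- O. Schlisselberg, T. Lancewicki and Y. Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.
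- Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. ICML, 2021.
- Y. Wang, K. Ji, M. Shi and S. Zou. Minimax optimal adversarial reinforcement learning. arXiv:2611.38536, 2026.
- C.-Y. Wei, C. Dann and J. Zimmert. A model selection approach for corruption robust reinforcement learning. ALT, 2022.
- M. Zhang. B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

# Appendix

## A Details for Section 3

**Proof of Theorem 3.1.** Assume $C^{\mathsf P}\le\theta$, and fix a policy $\pi$ and a stopping time $\tau$. Let $\sigma$ be the largest $n\le\tau$ such that $\underline P_t\le P$ for all $t\le n$. Since $\underline P_t$ is determined before episode $t$, this is also a stopping time. By Lemma 2.2, $\Pr[\sigma\ne\tau]\le1/T$, so replacing $\tau$ by $\sigma$ changes the expected regret by at most $L$.

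*The comparator.* Define $u$ layer by layer through

$$u(s,a)=\epsilon+\pi(a|s)f(s),\qquad f(s_0)=1,\qquad f(s')=\sum_{s,a}u(s,a)P(s'|s,a).$$

Then $u\ge q^{P,\pi}$, and the mass of $u$ on each layer is at most $1+\epsilon|S||A|=1+1/T$. In particular, $u\in[\epsilon,2]^d$. Since $u(s)\ge f(s)$, we have $u\in K_t$ for all $t\le\sigma$. Also $\|u-q^{P,\pi}\|_1\le L/T$, so (2) gives

$$\langle u,\ell_t\rangle\le\ell_t(\pi)+LC^{\mathsf P}_t+L/T.\tag{10}$$

*The lost mass.* From layer $k$ to layer $k+1$, the mass of $p_t$ falls by $\sum_{(s,a)\in S_k\times A}p_t(s,a)\kappa_t(s,a)$. Each layer therefore has mass at least $1-\langle p_t,\kappa_t\rangle$. For $t\le\sigma$ we have $p_t\le q^{P,\pi_t}$, and (2) yields

$$L-\|p_t\|_1\le L\langle p_t,\kappa_t\rangle\le L\,\mathbb E_t\langle\mathbb I_t,\kappa_t\rangle+L^2C^{\mathsf P}_t.\tag{11}$$

*Summing.* For $t\le\sigma$, combining (7), (8), (10) and (11) gives

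$$\ell_t(\pi_t)-\ell_t(\pi)\le\mathbb E_t\Big[\langle x_t-u,\widehat\ell_t\rangle+C^{\mathsf P}_t\Big\langle u,\frac1{x_t}\Big\rangle+L\langle\mathbb I_t,\kappa_t\rangle\Big]+(L^2+L)C^{\mathsf P}_t+\frac LT .$$

Sum over $t\le\sigma$ and take expectations. The operators $\mathbb E_t$ disappear because $\sigma$ is a stopping time.

The second term in the bracket sums to at most $\theta\langle u,1/\mu_\sigma\rangle$. Apply Lemma 2.3 with $n=\sigma$, $\gamma=\theta$, $G=2LT$ and $\Gamma\le|S||A|\Lambda/2$. It shows that the first two terms together sum to at most

$$3\sqrt{L|S||A|T\Lambda}+4\theta|S||A|\Lambda .$$

By Lemma 2.2, the third term sums to at most

$$4L|S|\sqrt{|A|T\Lambda}+2\theta L|S|^2|A|\Lambda .$$

The remaining terms, including the cost of replacing $\tau$ by $\sigma$, total at most $(L^2+L)\theta+2L\le4\theta L|S|^2|A|\Lambda$. Adding these three bounds proves the theorem. ∎

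## B Details for Section 4

**Proof of Lemma 4.1.** Write $\Delta_t=\ell_t(\pi_{t,i})-\ell_t(\pi)$. For a power of two $r\ge2^i$, let $B_r=\{t:r_{t,i}=r\}$. If nonempty, this is the interval occupied by one run of copy $i$. Whether $t\in B_r$ is determined before episode $t$.

Condition on a history after which $B_r$ begins, say at episode $t_0$. For $t\in B_r$, let $h_t$ indicate that episode $t$ is shown to copy $i$. Given the past and the current proposals, $h_t=1$ with probability $1/r$. Hence

$$\mathbb E\sum_{t\in B_r}\Delta_t=r\,\mathbb E\sum_{t\in B_r}h_t\Delta_t.\tag{12}$$

Because this probability is constant, we can generate the same process by tossing independent Bernoulli$(1/r)$ coins $h_{t_0},\dots,h_T$ in advance. In each episode of $B_r$, everything else is then drawn conditionally on $h_t$ using fresh randomness. Coins beyond the end of $B_r$ go unused.

Fix the coins. Also fix all other randomness, except that used by copy $i$ and its trajectories in the episodes with $h_t=1$. Those episodes now form a fixed sequence of MDPs, which we pad to length $T$ with transition $P$ and zero losses. The corruption of this sequence is at most $X=\sum_{t\ge t_0}h_tC^{\mathsf P}_t$.

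Copy $i$ performs an ordinary run of $\mathsf{ALG}$ on this sequence. The first $n-1$ episodes of the run determine whether its $n$-th episode lies in $B_r$, so the run ends at a stopping time. The conditional expectation of $\sum_{t\in B_r}h_t\Delta_t$ is thus at most $R$ if $X\le\theta$, and at most $LT$ otherwise.

To bound the probability of the second case, use $C^{\mathsf P}_t\le2L$, the inequality $e^v\le1+2v$ on $[0,1]$, and $r\ge4C^{\mathsf P}/\theta$:

$$\mathbb E\,e^{X/(2L)}\le\prod_{t\ge t_0}\Big(1+\frac{C^{\mathsf P}_t}{Lr}\Big)\le e^{C^{\mathsf P}/(Lr)}\le e^{\theta/(4L)}.$$

Markov's inequality gives $\Pr[X>\theta]\le e^{-\theta/(4L)}\le1/T$. So (12) is at most $r(R+L)\le2rR$.

Finally, remove the conditioning and sum over $r$:

$$\mathbb E\sum_{t=1}^T\Delta_t\le2R\,\mathbb E\sum_{r:\,B_r\ne\emptyset}r\le4R\,\mathbb E\,r_{T,i}.$$

The lemma follows from $r_{T,i}\le2^i+2/\mu_T(i)$. ∎

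**Proof of Theorem 4.2.** Let $i\ge1$ be the least integer with $2^i\ge4C^{\mathsf P}/\theta$. Since $C^{\mathsf P}\le2LT$ and $\theta\ge4L$, we have $i\le M$. Also $2^i\le2+8C^{\mathsf P}/\theta$.

Take $u=(1-1/T)e_i+\epsilon\mathbf 1\in K$, so that $u(i)\ge1/2$. Given the past and the current proposals, $Lg_t(j)/w_t(j)$ has mean $\ell_t(\pi_{t,j})\in[0,L]$ for every $j$. Consequently,

$$L\,\mathbb E\Big\langle w_t-u,\frac{g_t}{w_t}\Big\rangle\ge\mathbb E\big[\ell_t(\pi_t)-\ell_t(\pi_{t,i})\big]-\frac LT .$$

Since $\|g_t\|_2\le1$, Lemma 2.3 applies with $\Gamma=M\log(MT)=O(\log^2T)$. Multiplying (4) by $L$ and using $L\gamma=16R$ gives

$$\mathbb E\sum_{t=1}^T\big(\ell_t(\pi_t)-\ell_t(\pi_{t,i})\big)\le L+3L\sqrt{\Gamma T}+128R\Gamma-8R\,\mathbb E\frac1{\mu_T(i)} .$$

Adding Lemma 4.1 cancels the last term and leaves

$$\mathrm{Reg}_T\le L+3L\sqrt{\Gamma T}+128R\Gamma+8R+\frac{32R}{\theta}\,C^{\mathsf P},$$

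as claimed. ∎

## C Proofs of the Preliminary Lemmas

Both proofs use the inequality $\log(1+v)\ge v-v^2$, valid for $v\ge-1/2$.

### C.1 The Lower Estimate

Ville's inequality states that a nonnegative supermartingale $(Z_n)$ with $Z_0=1$ satisfies $\Pr[\sup_nZ_n\ge z]\le1/z$ for all $z>0$.

**Proof of Lemma 2.2.** Fix $(s,a,s')\in S_k\times A\times S_{k+1}$ and one of the at most $T$ values that $\lambda$ can take for this triple in (3). Define

$$Z_n=\prod_{t\le n}\big(1+\lambda\mathbb I_t(s,a,s')\big)\exp\big(-\lambda\mathbb I_t(s,a)P_t(s'|s,a)\big).$$

If episode $t$ does not visit $(s,a)$, its factor is $1$. Given the past and a visit to $(s,a)$, the factor has mean $(1+\lambda p)e^{-\lambda p}\le1$, where $p=P_t(s'|s,a)$. Thus $Z_n$ is a supermartingale. By Ville's inequality and a union bound, all these processes stay below $e^\Lambda$, except with probability at most $|S|^2|A|Te^{-\Lambda}\le1/T$.

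On this event, consider an episode $t$ with counts $m\ge1$ and $m'$, and take $\lambda$ as in (3). Taking the logarithm of $Z_{t-1}\le e^\Lambda$ gives

$$(\lambda-\lambda^2)m'\le\lambda\sum_{j<t}\mathbb I_j(s,a)P_j(s'|s,a)+\Lambda\le\lambda\big(mP(s'|s,a)+\theta\big)+\Lambda .$$

Rearranging gives $\underline P_t(s'|s,a)\le P(s'|s,a)$. This also holds when $m=0$.

For the second claim, summing (3) over $s'$ shows that, for $m\ge1$,

$$\kappa_t(s,a)\le\lambda+\frac{|S_{k+1}|}{m}\Big(\frac\Lambda\lambda+\theta\Big)=2\sqrt{\frac{|S_{k+1}|\Lambda}{m}}+\frac{|S_{k+1}|\theta}{m}.$$

If $(s,a)$ is visited $N(s,a)$ times in all, these visits occur at $m=0,1,\dots,N(s,a)-1$. Since $1+\log T\le\Lambda$,

$$\sum_t\mathbb I_t(s,a)\kappa_t(s,a)\le1+4\sqrt{|S_{k+1}|\Lambda N(s,a)}+|S_{k+1}|\theta\Lambda .$$

The counts in each layer sum to $T$, so Cauchy–Schwarz gives $\sum_{(s,a)\in S_k\times A}\sqrt{N(s,a)}\le\sqrt{|S_k||A|T}$. Summing over the layers, and using $\sum_k\sqrt{|S_k||S_{k+1}|}\le|S|$ and $\theta\Lambda\ge1$, proves the claim. ∎

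### C.2 Mirror Descent

**Proof of Lemma 2.3.** The function $D(\cdot,y_t)$ is strictly convex and coercive on $[\epsilon,\infty)^d$, so $x_t$ is well defined. First-order optimality of $x_t$ gives

$$D(u,y_t)-D(u,x_t)-D(x_t,y_t)=\Big\langle\frac1{y_t}-\frac1{x_t},\,u-x_t\Big\rangle\ge0 .$$

In particular, $D(u,x_t)\le D(u,y_t)$. Let $z_t=g_t-\gamma b_t$. As $b_t\in[0,1]^d$, we have $\|\eta z_t\|_\infty\le1/2$, and therefore

$$D(u,y_{t+1})-D(u,x_t)=\eta\Big\langle u,\frac{z_t}{x_t}\Big\rangle-\sum_j\log(1+\eta z_{t,j})\le\eta\Big\langle u-x_t,\frac{z_t}{x_t}\Big\rangle+\eta^2\|z_t\|_2^2 .$$

The convex function $v-1-\log v$ is at most $\log(1/\epsilon)$ at both ends of $[\epsilon,2]$, so $D(u,y_1)\le\Gamma$. Telescoping yields

$$\sum_{t\le n}\Big\langle x_t-u,\frac{z_t}{x_t}\Big\rangle\le\frac\Gamma\eta+2\eta G+2\eta\gamma^2\sum_{t\le n}\|b_t\|_2^2.\tag{13}$$

It remains to account for the bonuses. Since $1-v\le\log(1/v)$ and $\mu_n\ge\epsilon\mathbf 1$,

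$$\sum_{t\le n}\|b_t\|_2^2\le\sum_{t\le n}\|b_t\|_1\le\sum_j\log\frac1{\mu_{n,j}}\le\Gamma .$$

Whenever $b_{t,j}\ne0$, we have $x_{t,j}=\mu_{t,j}$. Hence $b_t/x_t=1/\mu_t-1/\mu_{t-1}$, and

$$\sum_{t\le n}\Big\langle x_t-u,\frac{b_t}{x_t}\Big\rangle=\sum_{t\le n}\|b_t\|_1+\|u\|_1-\Big\langle u,\frac1{\mu_n}\Big\rangle\le3\Gamma-\Big\langle u,\frac1{\mu_n}\Big\rangle,\tag{14}$$

where we used $\|u\|_1\le2d\le2\Gamma$.

By the choice of $\eta$, the right side of (13) is at most $3\sqrt{\Gamma G}+\tfrac92\gamma\Gamma$. Adding $\gamma$ times (14) proves (4). ∎
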